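# The Capacity-Memory Region of Erasure Broadcast Channels with Symmetric Demand Sets, to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter serves cache-aided receivers over an erasure broadcast channel. Timo and Wigger determined the capacity-memory region when all receivers demand the same message. We extend their characterisation, up to a constant factor in the rates, to every demand set that is invariant under relabelling of the receivers and of the messages. This includes unrestricted demands. The message rates, cache sizes and erasure probabilities (less than one) are arbitrary. The factor is $\min\{L,\gamma\}$, where $L$ is the largest number of distinct messages demanded at once and $\gamma$ is a large absolute constant. The case $L=1$ is the theorem of Timo and Wigger.

## I. Introduction

Suppose that a library holds messages of very different sizes, and that its users differ both in cache size and in channel quality. The caches are filled before the demands are known. Which tuples of message rates can the network support?

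Timo and Wigger [1] posed this question for the erasure broadcast channel (BC), and answered it when all receivers demand one common message. Their answer was extended to discrete memoryless BCs in [2]. For differing demands and equal message rates, bounds that meet in some regimes appear in [2], [3]; see also [4]. For equal messages and equal caches, [5] gives a constant-factor result for the generalised degrees of freedom of the Gaussian BC.

Unequal message sizes have mainly been studied for the noiseless link of Maddah-Ali and Niesen [6], [7]. With equal caches, a logarithmic gap was proved in [8] and reduced to a constant, under a mild assumption, in [9]. The case of two users and two files is solved in [10], and general bounds are given in [11]. We know of no constant-factor result for unequal rates and unequal channels.

This paper gives such a result for erasure BCs with symmetric demand sets. We show that

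- an explicit polyhedron, which is the region of [1] for a common demand, describes the whole capacity-memory region within an absolute constant factor; and
- coding across messages in the caches improves the rates by at most that factor.

The factor multiplies the rates, with the caches and channel fixed. Equivalently, it multiplies both the cache sizes and the delivery time, whereas the gaps in [5]–[9] concern delivery time alone. Our proof gives $\gamma=4\cdot10^9$. We have not optimised this number; the point is that it depends on no parameter of the network.

Time sharing among message sizes, or among channel qualities, loses an unbounded factor (Section III). Our code therefore nests the piggybacking idea of [1] over all scales and combines it with the random placement of [7]. Its duration is governed by a longest path in a grid indexed by channel quality and message size. The converse turns a random path in this grid into random demands. It telescopes cache entropies across message sizes, much as [12] does across popularity levels. The main new step is to do this while keeping the receivers in the order that the channel imposes.

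## II. Problem Definition

### A. Library, demands and channel

We use the model of [1]. There are $K$ receivers and $D$ independent messages, and $W_d$ consists of $nR_d$ uniform bits. Receiver $k$ first stores a function $Z_k$ of the library, of at most $nM_k$ bits. A demand $(d(1),\dots,d(K))$ from a nonempty set $\mathcal D\subseteq\{1,\dots,D\}^K$ is then revealed to everyone.

The transmitter sends $n$ packets $X^n$ of $F$ bits each. Receiver $k$ loses each packet with probability $\delta_k<1$, independently over time, and must decode $W_{d(k)}$. Put
$$c_k=(1-\delta_k)F.$$

We assume that $\mathcal D$ is *symmetric*, meaning invariant under permutations of the receivers and under permutations of the messages. Let $L$ be the largest number of distinct messages in a demand. A common demand has $L=1$, and unrestricted demands have $L=\min\{K,D\}$.

A *list* is a sequence $(k_1,d_1),\dots,(k_t,d_t)$ with $t\le L$, distinct receivers and distinct messages. By symmetry, every list is part of some feasible demand.

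### B. Achievable rate-memory tuples

The *capacity-memory region* $\mathcal C$ is the closure of the set of tuples $(\mathbf R,\mathbf M)$ for which the error probability can be made to vanish for all feasible demands as $n\to\infty$. Caches are *message-wise* if $Z_k=(Z_{k,1},\dots,Z_{k,D})$ with $Z_{k,d}$ a function of $W_d$. We ignore integer rounding.

A *parity* of a bit string is its inner product with a uniformly random binary vector known to all terminals. If a receiver lacks $b$ bits of the string, any $b+\eta n$ parities chosen independently of the vectors determine those bits with probability at least $1-2^{-\eta n}$. So a stream of parities serves every receiver $k$ whose missing bits have rate below $c_k$. This is the erasure case of [13]. There are finitely many demands, so one good choice of the vectors can be fixed.

### C. An entropy bound

A *polymatroid* $H$ is a monotone submodular set function that vanishes on the empty set. We use the usual notation for its conditional entropies and mutual informations, which obey all Shannon inequalities.

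Call $(\mathbf R,\mathbf M)$ *admissible* if some polymatroid on the symbols $W_1,\dots,W_D,Z_1,\dots,Z_K$ has $H(W_A)=\sum_{d\in A}R_d$ for all $A$, has $H(Z_k)\le M_k$ for all $k$, and satisfies, for every list,
$$\sum_{j=1}^t\frac{H(W_{d_j}\mid Z_{k_1},\dots,Z_{k_j},W_{d_1},\dots,W_{d_{j-1}})}{\max_{h\le j}c_{k_h}}\le1. \tag{1}$$

The next proposition is a standard degraded-channel bound; compare [2], [3], [14].

**Proposition 1.** Every tuple in $\mathcal C$ is admissible.

*Proof.* Fix a code and a demand containing the list. Let $S_c$ contain each time index independently with probability $c/F$. Put
$$G_j=(Z_{k_h},W_{d_h})_{h\le j},\qquad \phi_j(c)=\mathbb E\,H(X_{S_c}\mid G_j)/c,$$
where the expectation is over $S_c$. Then $\phi_0\le n$.

For $c<c'$, generate $S_c$ by keeping each element of $S_{c'}$ with probability $c/c'$. The chain rule gives
$$H(X_{S_c}\mid G_j)\ge\sum_{u\in S_c}H(X_u\mid X_{S_{c'}\cap[1,u)},G_j).$$
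Averaging shows that $\phi_j$ is nonincreasing.

Let $\bar c_j=\max_{h\le j}c_{k_h}$. The output of receiver $k_j$ can be simulated from that of an erasure channel of capacity $\bar c_j$. By Fano's inequality,
$$H(W_{d_j}\mid G_{j-1},Z_{k_j})/\bar c_j\le\phi_{j-1}(\bar c_j)-\phi_j(\bar c_j)+o(n).$$
Since $\bar c_j$ is nondecreasing, the sum over $j$ is at most $n+o(n)$. Divide all entropies by $n$ and take a convergent subsequence. The admissible set is closed by the same compactness argument. ∎

## III. Motivating Example

Let $Q=K+1$, $c_k=FQ^{k-K}$ and $M_k=FQ^{K-k}/K$. The library has $K$ groups, and group $k$ consists of $Q^{2(K-k)}$ messages of rate $\theta c_k$. Demands are unrestricted.

### A. Time sharing

For any caches, group $k$ contains a message with $I(W_d;Z_k)\le nc_k/K$. Let receiver $k$ demand it. If the groups, or the receivers, are served in disjoint time slots, then slot $k$ needs a fraction at least $\theta-1/K$ of the time. Hence $\theta\le2/K$.

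### B. Nested piggybacking

*Caching phase:* Receiver $k$ stores all groups $j>k$. They fit whenever $\theta\le1$.

*Delivery phase:* Each receiver $k$ that demands from a group $j<k$ is served individually. This takes total time at most $\theta$. The transmitter then concatenates the messages of those receivers $k$ that demand from group $k$, and sends parities of the result. The part unknown to such a receiver has rate at most $\theta\sum_{j\le k}c_j<2\theta c_k$, so time $2\theta$ suffices.

Thus $\theta=1/3$ is achievable for every $K$.

## IV. A Joint Cache-Channel Code for Arbitrary Rates

The *tier* of receiver $k$ is the integer $i(k)$ with $2^{i(k)-1}<c_k\le2^{i(k)}$. Tiers range over all integers from $\min_k i(k)$ to $\max_k i(k)$.

### A. The basic code

*Caching phase:* Fix numbers $p_{k,d}\in[0,1]$. Generate a pool of $3nR_d$ parities of $W_d$. Split it into parts indexed by the sets $S$ of receivers, with relative sizes $\prod_{k\in S}p_{k,d}\prod_{k\notin S}(1-p_{k,d})$. Receiver $k$ stores the parts with $k\in S$. This takes $3n\sum_dp_{k,d}R_d$ bits.

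**Lemma 2.** Fix a demand and step functions $\alpha_k:(0,\Theta]\to[0,1]$. Suppose that
$$\sum_{k:\,i(k)\le i(j)}\big(\alpha_k(s)-p_{k,d(j)}\big)^+\le\tfrac12\qquad\text{whenever }\alpha_j(s)>0. \tag{2}$$
Then $n\Theta$ channel uses suffice to serve every receiver $j$ with $\int\alpha_j\ge12R_{d(j)}2^{-i(j)}$.

*Proof.* Scale the functions down so that these receivers have equality, and set the other functions to zero. Condition (2) still holds.

Partition the pairs $(s,\xi)\in(0,\Theta]\times[0,1]^K$ according to the steps of the functions and the comparisons of each $\xi_k$ with $\alpha_k(s)$ and with all $p_{k,d}$. Give each class a time slot of length $n$ times its volume.

In a slot, call $j$ *scheduled* if $\xi_j<\alpha_j(s)$, and put $S_j=\{k\ne j:\xi_k<p_{k,d(j)}\}$. Assign to each scheduled $j$ a string of $2^{i(j)}/4$ parities of $W_{d(j)}$ per channel use. Take them from the parts $S$ with $S\setminus\{j\}=S_j$, and never assign a parity twice to the same receiver. Since $S_j$ does not depend on $(s,\xi_j)$, the assignments to $j$ use up its pool exactly.

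Call a scheduled $j$ *served* if every other scheduled $k$ with $i(k)\le i(j)$ lies in $S_j$. By (2) and the union bound, $j$ is served during at least half of its scheduled time.

The transmitter forms the XOR of the served strings within each tier, concatenates these XORs, and sends parities of the result. A served receiver $k$ has cached the string of every other served receiver of tier at least $i(k)$. The XORs it does not know therefore have total rate at most $\sum_{i\le i(k)}2^i/4<c_k$. It decodes them and extracts its own string.

Over all slots it obtains at least $\frac32nR_{d(k)}$ distinct parities of its message, which suffices. ∎

### B. Levels and plans

*Preliminaries:* Assume that some rate is positive, and let $V(\rho)=\sum_{d:R_d\ge\rho}R_d$. Put $\rho_1=\max_dR_d$. Let $\rho_{\ell+1}$ be the largest of $\rho_\ell/4,\rho_\ell/16,\dots$ at which $V$ is at least $32V(\rho_\ell)$. Stop at $\ell=m$ when there is no such number. With $V_\ell=V(\rho_\ell)$,
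$$\rho_{\ell+1}\le\rho_\ell/4,\qquad V_{\ell+1}\ge32V_\ell. \tag{3}$$

The *level* of message $d$ is the largest $\ell$ with $R_d\le4\rho_\ell$. Then
$$\sum_{d\text{ of level}\le\ell}R_d\le32V_\ell. \tag{4}$$
For $\ell<m$, this holds because the sum is at most $V(4\rho_{\ell+1})$ and $\rho_{\ell+1}$ was maximal. For $\ell=m$, it follows from the stopping rule.

A *cell* is a pair $(i,\ell)$ of a tier and a level. Put $\tau_{i\ell}=\rho_\ell2^{-i}$. The cell is *heavy* if tier $i$ contains a receiver and $\tau_{i\ell}>2/L$.

**Definition 1.** A *plan* does three things:

- it assigns a number $T_{i\ell}\ge0$ to each cell;
- it declares some heavy cells to be *broadcast* cells; and
- in every other heavy cell $(i,\ell)$, it labels each receiver of tier $i$ as *caching* or *unicast* at level $\ell$.

Let $U_{i\ell}=V_\ell2^{-i}$ in a broadcast cell. In any other cell, let $U_{i\ell}$ be $\tau_{i\ell}$ times the number of unicast receivers. With $\tau/0=\infty$, the plan's *memory* at receiver $k$ is
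$$\mu_k=\sum_{\ell:\ k\text{ caching at }\ell}V_\ell\min\{1,\tau_{i(k)\ell}/T_{i(k)\ell}\}.$$

A *path* is a sequence of tiers $a_0\le a_1\le\dots\le a_m$. It visits the cells with $a_{\ell-1}\le i\le a_\ell$, and its length is
$$\lambda(a)=\sum_{\ell=1}^m\Big(T_{a_{\ell-1}\ell}+\sum_{i=a_{\ell-1}}^{a_\ell}U_{i\ell}\Big).$$
The plan's *duration* is $\lambda^*=\max_a\lambda(a)$. Any sequence of cells that is nondecreasing in both coordinates lies on a path.

Both the code and the converse use the following smoothing operation. Let $f:\mathbb Z^2\to[0,h]$ be nondecreasing in its first argument. With $|u|=|u_1|+|u_2|$, put
$$\bar f(v)=\sum_{u\in\mathbb Z^2}2^{-|u|}f(v+u)\in[0,9h].$$
Call $u$ *ascending* if $f(v+u)\ge f(v)$ for all $v$. For such $u$, let $I_u(v)=(\bar f(v),\bar f(v+u)]$.

**Lemma 3.** For every ascending $u$:

1. $|I_u(v)|\ge f(v+u)-f(v)$.
2. $|I_u(v')|\le2^{|v-v'|}|I_u(v)|$.
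3. If $v,v'$ differ only in the first coordinate and $I_u(v)$ meets $I_u(v')$, then $|I_u(v')|\le2^{|u|}|I_u(v)|$.

*Proof.* We have $|I_u(v)|=\sum_{v''}2^{-|v''-v|}\big(f(v''+u)-f(v'')\big)$, with nonnegative terms. This gives parts 1 and 2.

For part 3, write the two intervals as $(b,e]$ and $(b',e']$ with $b\le b'<e\le e'$. One of $\pm(v'-v)$ is ascending. Part 2 for that vector shows that $b'-b$ and $e'-e$ are within a factor $2^{|u|}$ of each other. Add $e-b'$ to both. ∎

### C. Scheme for a given plan

**Proposition 4.** For every plan, messages of $nR_d$ bits can be delivered reliably, under every feasible demand, with message-wise caches of $96n\mu_k$ bits and $n(17+10440\lambda^*)$ channel uses.

*Proof. Caching phase:* Let $p_k(\ell)$ be the maximum of $\min\{1,\tau_{i(k)e}/T_{i(k)e}\}$ over the levels $e\ge\ell$ at which $k$ is caching, or zero if there are none. Use the basic code with $p_{k,d}=p_k(\ell)$ for messages of level $\ell$. By (4), receiver $k$ stores at most $96n\mu_k$ bits.

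*Delivery phase:* Let $\ell_k$ be the level of the message demanded by $k$. Time is measured in units of $n$ channel uses. There are three parts.

*Part 1.* Send parities of each distinct demanded message for time $17/L$. If $(i(k),\ell_k)$ is not heavy, then $R_{d(k)}\le16c_k/L$, so receiver $k$ decodes. The total time is at most $17$.

*Part 2.* Let $b(i)$ be the highest level of a broadcast cell in tiers at most $i$, or zero if there is none. At every tier $i$ where $b$ increases, $(i,b(i))$ is a broadcast cell. For each such tier, send all messages of level at most $b(i)$ at rate $2^{i-1}$. By (4), this takes time at most $64U_{i,b(i)}$. These cells lie on a path, so the total is at most $64\lambda^*$. Every receiver with $\ell_k\le b(i(k))$ is now served.

Next, serve individually each remaining receiver $k$ that is unicast at level $b(i(k))+1$. This takes time at most $8\sum_iU_{i,b(i)+1}\le8\lambda^*$, because these cells also lie on a path.

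*Part 3.* A receiver with $p_k(\ell_k)=1$ decodes from its cache. Consider any other remaining receiver $k$, of tier $i$. All cells $(i,\ell)$ with $b(i)<\ell\le\ell_k$ are heavy and not broadcast, and $k$ is caching at level $b(i)+1$. Let $e_k$ be its highest caching level not exceeding $\ell_k$. If $e_k<\ell_k$, then $k$ is unicast at level $e_k+1$.

Define
$$\Lambda(i,\ell)=U_{i\ell}+\max\{\Lambda(i-1,\ell),\ \Lambda(i,\ell-1)+T_{i\ell}\},$$
with $\Lambda=0$ below the lowest tier and for $\ell\le0$. Extend $\Lambda$ constantly beyond the highest tier and level. It is nondecreasing in both arguments. By induction, its value at a cell is the length of an initial part of a path, so $\Lambda\le\lambda^*$.

Put $I_{i\ell}=(\bar\Lambda(i,\ell-1),\bar\Lambda(i,\ell)]\subseteq(0,9\lambda^*]$. Lemma 3 gives $|I_{i\ell}|\ge T_{i\ell}+U_{i\ell}$ and, for $t\le\ell$,
$$U_{it}\le2^{\ell-t}\min\{|I_{i\ell}|,\ \bar\Lambda(i,\ell)-\bar\Lambda(i-1,\ell)\}. \tag{5}$$

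For each remaining receiver $k$, of tier $i$, set
$$\alpha_k(s)=\frac{\tau_{i\ell_k}}{24|I_{i\ell_k}|}\quad\text{for }s\in I_{i\ell_k},$$
and zero elsewhere. The other receivers have $\alpha_k=0$.

By (3) and Lemma 3, $\tau_{i\ell}/|I_{i\ell}|$ is nonincreasing in $\ell$. Hence $\alpha_k\le\tau_{ie_k}/T_{ie_k}$. Also $\alpha_k\le1$. If $e_k=\ell_k$, this is because $p_k(\ell_k)<1$. Otherwise it is because $\tau_{i,e_k+1}\le U_{i,e_k+1}\le|I_{i,e_k+1}|$. Therefore
$$\alpha_k\le p_k(\ell)\quad\text{for all }\ell\le e_k. \tag{6}$$

We now check (2). For fixed $s$ and $\ell$, the tiers with $s\in I_{i\ell}$, if any, form a range $i_0,\dots,i_1$. Their intervals have lengths within a factor $2$ of each other, and $\bar\Lambda(i_1,\ell)-\bar\Lambda(i_0,\ell)\le|I_{i_1\ell}|$. Use the first bound in (5) for $i_0$ and the second for the other tiers. This gives
$$\sum_{i:\,s\in I_{i\ell}}\frac{U_{it}}{|I_{i\ell}|}\le3\cdot2^{\ell-t}. \tag{7}$$

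Suppose that $\alpha_j(s),\alpha_k(s)>0$ and $i(k)\le i(j)$. Monotonicity of $\bar\Lambda$ forces $\ell_k\ge\ell_j$. By (6), receiver $k$ contributes to (2) only if $t=e_k+1\le\ell_j$, and it is then unicast at level $t$. Grouping receivers by $t$ and $\ell=\ell_k$, and using (3) and (7), bounds the left side of (2) by
$$\frac1{24}\sum_{t\le\ell_j}\sum_{\ell\ge\ell_j}4^{t-\ell}\cdot3\cdot2^{\ell-t}\le\frac12.$$

Finally, stretch the time axis by $1152$. Then $\int\alpha_k=48\tau_{i\ell_k}\ge12R_{d(k)}2^{-i}$. Lemma 2 serves all remaining receivers in time $10368\lambda^*$. ∎

## V. Symmetric Demand Sets

### A. Result

Let $\mathcal P$ be the polyhedron of nonnegative tuples $(\mathbf R,\mathbf M)$ for which there are numbers $M_{k,d}\ge0$ such that $\sum_dM_{k,d}\le M_k$ for all $k$ and, for every list,
$$\sum_{j=1}^t\frac{R_{d_j}-\sum_{h\le j}M_{k_h,d_j}}{\max_{h\le j}(1-\delta_{k_h})F}\le1. \tag{8}$$

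**Theorem 5.** Let $\mathcal D$ be symmetric, let every $\delta_k$ be less than $1$, and put $\kappa=\min\{L,\,4\cdot10^9\}$. Then
$$(\mathbf R,\mathbf M)\in\mathcal P\ \Longrightarrow\ (\mathbf R/\kappa,\mathbf M)\in\mathcal C,$$
$$(\mathbf R,\mathbf M)\in\mathcal C\ \Longrightarrow\ (\mathbf R/\kappa,\mathbf M)\in\mathcal P.$$
In both cases, $(\mathbf R/\kappa,\mathbf M)$ can be approached with message-wise caches.

For $L=1$, condition (8) reads $R_d\le(1-\delta_k)F+M_{k,d}$, and $\kappa=1$. This is [1, Theorem 3].

The main part of the proof is the following converse, proved in Section V-C.

**Proposition 6.** If $(\mathbf R,\mathbf M)$ is admissible, $\mathbf R\ne0$ and every $M_k$ is positive, then some plan has $\mu_k\le36C_1M_k$ for all $k$ and $\lambda^*\le3C_1$, where $C_1=120000$.

### B. Proof of Theorem 5

*Tuples in $\mathcal C$ or $\mathcal P$ are admissible.* For $\mathcal C$, this is Proposition 1. For $\mathcal P$, take
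$$H(W_A,Z_S)=\sum_d\min\Big\{R_d,\ R_d\mathbb 1\{d\in A\}+\sum_{k\in S}M_{k,d}\Big\}.$$
This is a sum of truncated additive functions, and hence a polymatroid. It turns (1) into (8) with positive parts in the numerators. That version follows from (8), because deleting the pairs with negative numerators does not decrease the other terms.

*If $(\mathbf R,\mathbf M)$ is admissible, then $(\mathbf R/\kappa,\mathbf M)$ can be approached with message-wise caches.* For the factor $L$, put $M_{k,d}=I(W_d;Z_k)$. Independence of the messages gives $\sum_dM_{k,d}\le M_k$, and (1) gives $R_d-M_{k,d}\le c_k$. At rates $\mathbf R/L$, let receiver $k$ store the first $nM_{k,d}/L$ bits of message $d$, as in [1]. Send parities of each distinct demanded message for $n/L$ channel uses.

For the factor $\gamma=4\cdot10^9$, we may assume that $\mathbf R\ne0$ and, by taking limits, that every $M_k>0$. Propositions 4 and 6 give a code for messages of $nR_d$ bits that uses fewer than $\gamma n$ channel uses and $\gamma nM_k$ cache bits. At blocklength $\gamma n$, it achieves $(\mathbf R/\gamma,\mathbf M)$.

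*Tuples approached with message-wise caches lie in $\mathcal P$.* Put $M_{k,d}=H(Z_{k,d})/n$. These numbers sum over $d$ to $H(Z_k)/n\le M_k$. Each normalised entropy in (1) is at least the corresponding numerator in (8). Apply the proof of Proposition 1 and take limits. ∎

### C. Proof of converse

We first prove a weighted form of Proposition 6.

**Lemma 7.** Let $(\mathbf R,\mathbf M)$ be admissible, with $\mathbf R\ne0$. For any weights $w_k>0$ and any random path $a$, some plan satisfies
$$\sum_kw_k\mu_k+\mathbb E\lambda(a)\le C_0\Big(1+\sum_kw_kM_k\Big),\qquad C_0=111000. \tag{9}$$

*Proof.* We choose the plan cell by cell, and then bound its cost by applying (1) to random demands.

*Step 1: intervals.* Put $a_\ell=a_0$ for $\ell<0$ and $a_\ell=a_m$ for $\ell>m$. On $\mathbb Z^2$, let $\Pi(i,\ell)=\mathbb P[a_\ell\le i]$. This is nondecreasing in $i$ and nonincreasing in $\ell$. For $r\ge0$, define
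$$J^r_{i\ell}=\big(\bar\Pi(i-1,\ell+r),\ \bar\Pi(i,\ell-1)\big]\subseteq(0,9],$$
$$\sigma_{i\ell}=|J^0_{i\ell}|,\qquad\pi_{i\ell}=\bar\Pi(i,\ell-1)-\bar\Pi(i-1,\ell-1).$$
By Lemma 3, both numbers are positive, $\pi_{i\ell}\ge\mathbb P[a_{\ell-1}=i]$, and $\sigma_{i\ell}\ge\mathbb P[a_{\ell-1}\le i\le a_\ell]$. The left side of (9) is thus at most
$$\sum_kw_k\mu_k+\sum_{i,\ell}(\pi_{i\ell}T_{i\ell}+\sigma_{i\ell}U_{i\ell}). \tag{10}$$

*Step 2: the plan.* Fix a heavy cell $(i,\ell)$ and drop its subscripts. For $k$ in tier $i$, let
$$u_k(T)=\min\big\{\sigma\tau,\ w_kV_\ell\min\{1,\tau/T\}\big\}.$$
By continuity, some $T>0$ satisfies $\sum_ku_k(T)=\pi T$. Write $u_k$ for the values at this $T$.

If $\sum_ku_k\le\sigma V_\ell2^{-i}$, use this $T$. Label $k$ unicast if $u_k=\sigma\tau$, and caching otherwise. If instead $\sum_ku_k>\sigma V_\ell2^{-i}$, make the cell a broadcast cell with $T_{i\ell}=0$, and scale the $u_k$ down so that they sum to $\sigma V_\ell2^{-i}$.

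Put $z_{i\ell}=\sum_ku_k$ and $x_{k\ell}=u_k/(\sigma\tau)$. In both cases the cell contributes at most $2z_{i\ell}$ to (10), and
$$x_{k\ell}\le1,\qquad\sum_{k:\,i(k)=i}x_{k\ell}\le\frac{V_\ell}{\rho_\ell}, \tag{11}$$
$$\sigma\tau x_{k\ell}\le w_kV_\ell,\qquad x_{k\ell}\le\frac{\pi w_kV_\ell}{\sigma z_{i\ell}}. \tag{12}$$
The last bound follows from $u_k\le w_kV_\ell\tau/T$ and $z_{i\ell}\le\pi T$.

In cells that are not heavy, put $T_{i\ell}=z_{i\ell}=0$. Let $\zeta=\sum_{i,\ell}z_{i\ell}$. Then (10) is at most $2\zeta$, and it remains to bound $\zeta$.

*Step 3: discarding cells.* For $0\le r\le m-\ell$, put
$$y^r_{i\ell}=\frac{\pi_{i\ell}|J^r_{i\ell}|}{\sigma_{i\ell}}\sum_{i':\,J^r_{i'\ell}\cap J^r_{i\ell}\ne\emptyset}\frac{z_{i',\ell+r}}{\sigma_{i',\ell+r}}.$$
This quantity will control how much the caches of cell $(i,\ell)$ can help with requests $r$ levels later.

The interval $J^r_{i\ell}$ is the union of $J^0_{i\ell},\dots,J^0_{i,\ell+r}$. Part 2 of Lemma 3 therefore gives
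$$|J^r_{i\ell}|\le2^{r+1}\min\{\sigma_{i\ell},\sigma_{i,\ell+r}\}. \tag{13}$$

For fixed $\ell$, the numbers $\pi_{i\ell}$ are the lengths of disjoint intervals, the $i$th of which lies in $J^r_{i\ell}$. By part 3 of Lemma 3, any $J^r_{i\ell}$ that meets $J^r_{i'\ell}$ has length at most $2^{r+2}|J^r_{i'\ell}|$. So the sum of $\pi_{i\ell}$ over these $i$ is at most $(1+2^{r+3})|J^r_{i'\ell}|\le9\cdot2^r|J^r_{i'\ell}|$. Exchanging the sums and using (13) twice yields
$$\sum_iy^r_{i\ell}\le36\cdot8^r\sum_{i'}z_{i',\ell+r}.$$

Call a heavy cell *good* if
$$y^r_{i\ell}\le144\cdot16^rz_{i\ell}\quad\text{for all }r. \tag{14}$$
The sum of $z_{i\ell}$ over the other cells is at most $\sum_r2^{-r}\zeta/4=\zeta/2$.

*Step 4: random demands.* Let $A_\ell=\{d:\rho_\ell\le R_d<\rho_{\ell-1}\}$, with $\rho_0=\infty$ and $A_\ell=\emptyset$ for $\ell>m$. For $\ell\le m$, the rates in $A_\ell$ sum to between $V_\ell/2$ and $V_\ell$. In particular, $|A_\ell|\rho_\ell\le V_\ell$. Write $W_{<\ell}$ for the messages in $A_1,\dots,A_{\ell-1}$.

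Order all pairs $(k,\ell)$ with $\ell\ge1$ by tier, then by $\ell$, then by $k$. An *item* is a pair whose cell $(i(k),\ell)$ is good. Independently for each item, *mark* it with probability $x_{k\ell}$. A marked item *requests* at most one message, choosing each $d\in A_\ell$ with probability $\rho_\ell/V_\ell$.

Fix $s\in(0,9]$. An item in cell $(i,\ell)$ is *active* if $s\in J^0_{i\ell}$, and *visible* if $s\le\bar\Pi(i,\ell-1)$. Active items are visible. Only active items will supply demands, but we condition on the caches of all marked visible items. This makes the conditioning monotone in $s$.

If a visible item in cell $(i,\ell)$ precedes an active item in cell $(i',\ell')$, then
$$\ell\le\ell'\quad\text{and}\quad s\in J^{r}_{i\ell}\cap J^{r}_{i'\ell},\quad\text{where }r=\ell'-\ell. \tag{15}$$
For $i=i'$, the first claim follows from the ordering. For $i<i'$, the inequality $\ell>\ell'$ would give $s\le\bar\Pi(i,\ell-1)\le\bar\Pi(i'-1,\ell')<s$. The second claim follows from the monotonicity of $\bar\Pi$.

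Let $\Sigma_s(k,\ell)$ be the set of receivers of the marked visible items that precede $(k,\ell)$. Suppose that an active item $(k,\ell)$ of tier $i$ requests $d$, and let $G$ be the set of messages requested by earlier active items. The request has *value* $R_d2^{-i}$. It is *fresh* if $d\notin G$, and it then has *loss*
$$2^{-i}I\big(W_d;Z_k,Z_{\Sigma_s(k,\ell)}\mid W_G,W_{<\ell}\big).$$
Keep only the first fresh request of each receiver. Let $\mathrm{Val}(s)$ be the total value of the kept requests, and $\mathrm{Loss}(s)$ the total loss of all fresh requests. We claim that
$$\int_0^9\mathbb E\,\mathrm{Val}(s)\,ds\ge\frac\zeta{48}. \tag{16}$$
This follows from three observations.

- The expected value of all active requests, integrated over $s$, is $\sum_{\text{good}}z_{i\ell}\sum_{d\in A_\ell}R_d/V_\ell\ge\zeta/4$.
- Fix $s$ and $d$. By (11), the expected number $\nu$ of active requests for $d$ in one tier is at most $1$. That tier contains such a request with probability at least $1-e^{-\nu}\ge\nu/2$. The fresh request lies in the lowest such tier, whose weight $2^{-i}$ is at least half the sum of the weights of all such tiers. So fresh requests carry at least a quarter of the expected value.
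- Suppose a receiver's first fresh request comes from $A_\ell$. It has rate at least $\rho_\ell$, and the receiver's later requests have total rate at most $\rho_\ell+\rho_{\ell+1}+\dots\le\frac43\rho_\ell$. So at least a third of the fresh value is kept.

The kept requests have distinct receivers, distinct messages and nondecreasing tiers. Any $L$ or fewer of them form a list. Each term of (1) for that list is at least the request's value minus its loss, since that difference involves more conditioning and a denominator at least as large.

Hence the $L$ largest differences (all of them, if there are fewer) sum to at most $1$, and each further difference is at most $1/L$. Every value exceeds $2/L$, because good cells are heavy. It follows that $\mathrm{Val}(s)-\mathrm{Loss}(s)\le1+\frac12\mathrm{Val}(s)$. With (16), this gives
$$\frac\zeta{96}\le9+\int_0^9\mathbb E\,\mathrm{Loss}(s)\,ds. \tag{17}$$

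*Step 5: bounding the loss.* Define
$$g_k(s,\ell)=\mathbb E\,H\big(Z_k\mid Z_{\Sigma_s(k,\ell)},W_{<\ell}\big)\in[0,M_k].$$
It is nondecreasing in $s$ and nonincreasing in $\ell$. Let $B^r_{k\ell}\ge0$ be the average of $g_k(s,\ell)-g_k(s,\ell+r+1)$ over $s\in J^r_{i(k)\ell}$.

For fixed $k$ and $r$, let $\tilde g(\ell)$ be the average of $g_k(\cdot,\ell)$ over $J^r_{i(k)\ell}$. Both endpoints of this interval are nonincreasing in $\ell$. Therefore $B^r_{k\ell}\le\tilde g(\ell)-\tilde g(\ell+r+1)$, and telescoping gives
$$\sum_{\ell=1}^mB^r_{k\ell}\le(r+1)M_k. \tag{18}$$

Consider a marked active item $e=(k',\ell')$ of tier $i'$, and condition on all earlier choices. By (15), $G\subseteq A_1\cup\dots\cup A_{\ell'}$. Independence of the messages gives, for any collection $Z$ of caches,
$$\sum_{d\in A_{\ell'}\setminus G}I(W_d;Z\mid W_G,W_{<\ell'})\le I(W_{A_{\ell'}};Z\mid W_{<\ell'}).$$
By the chain rule, the conditional expected loss of $e$ is thus at most
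$$\frac{\tau_{i'\ell'}}{V_{\ell'}}\sum_{f=(k,\ell)}I\big(W_{A_{\ell'}};Z_k\mid Z_{\Sigma_s(k,\ell)},W_{<\ell'}\big), \tag{19}$$
where $f$ runs over the marked visible items up to and including $e$.

By (15), $\ell\le\ell'$ in each term. The mutual information belonging to $f$ depends only on the marks before $f$. Writing it as a difference of two conditional entropies of $Z_k$ shows that its expectation is at most $g_k(s,\ell)-g_k(s,\ell'+1)$.

Now sum (19) over $e$, take expectations and integrate over $s$. Collect the terms belonging to a fixed item $f=(k,\ell)$ of tier $i$. By (12), the terms with $e=f$ contribute at most
$$\frac{x_{k\ell}\tau_{i\ell}\sigma_{i\ell}}{V_\ell}B^0_{k\ell}\le w_kB^0_{k\ell}.$$

A later item $e=(k',\ell+r)$ is marked independently of $f$ and of everything before $f$. The sum of $x_{k',\ell+r}\tau_{i',\ell+r}$ over a good cell $(i',\ell+r)$ equals $z_{i',\ell+r}/\sigma_{i',\ell+r}$. By (15), the later items at level $\ell+r$ therefore contribute at most
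$$\frac{x_{k\ell}}{V_{\ell+r}}\,|J^r_{i\ell}|\,B^r_{k\ell}\sum_{i':\,J^r_{i'\ell}\cap J^r_{i\ell}\ne\emptyset}\frac{z_{i',\ell+r}}{\sigma_{i',\ell+r}}
\ \le\ w_k\frac{V_\ell}{V_{\ell+r}}\frac{y^r_{i\ell}}{z_{i\ell}}B^r_{k\ell}
\ \le\ 144\cdot2^{-r}w_kB^r_{k\ell}.$$
The first inequality uses (12), and the second uses (3) and (14). Summing with (18),
$$\int_0^9\mathbb E\,\mathrm{Loss}(s)\,ds\le\Big(1+144\sum_{r\ge0}(r+1)2^{-r}\Big)\sum_kw_kM_k=577\sum_kw_kM_k.$$
Now (17) gives $2\zeta\le192\big(9+577\sum_kw_kM_k\big)$, which proves (9). ∎

*Proof of Proposition 6.* We first show that some finitely supported random plan has
$$\mathbb E\mu_k\le C_1M_k\ \text{ for all }k,\qquad\mathbb E\lambda(a)\le C_1\ \text{ for all paths }a.$$
Otherwise, the separating hyperplane theorem gives nonnegative weights $w_k,v_a$, not all zero, such that every plan satisfies
$$\sum_kw_k\mu_k+\sum_av_a\lambda(a)\ge C_1\Big(\sum_kw_kM_k+\sum_av_a\Big).$$
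The right side is positive and $C_0<C_1$. We can therefore increase all weights slightly, making them positive, so that the inequality holds strictly with $C_0$ in place of $C_1$. After normalising $\sum_av_a=1$, this contradicts Lemma 7.

Now round the random plan. Replace each $T_{i\ell}$ by its mean. Make a cell a broadcast cell if it is one with probability at least $1/3$. In every other heavy cell, give each receiver a label that it has with probability at least $1/3$.

Each new $U_{i\ell}$ is at most $3\,\mathbb EU_{i\ell}$, so the new plan has $\lambda^*\le3C_1$.

Suppose that $k$ is now caching at level $\ell$. By Markov's inequality, with probability at least $1/6$ the random plan has both $k$ caching at level $\ell$ and $T_{i(k)\ell}\le6\,\mathbb ET_{i(k)\ell}$. Each term of the new $\mu_k$ is thus at most $36$ times its former expectation. Hence $\mu_k\le36C_1M_k$. ∎
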